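# NP-Hardness of the Real Vandermonde Rank of Hankel Matrices and the Real Waring Rank of Binary Forms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Writing a Hankel matrix as a difference of two positive semidefinite Hankel matrices of least total rank amounts to explaining a data sequence by the fewest real modes. This least number is also the real Waring rank of a binary form. Its complex analogue is computed in polynomial time by Sylvester's method. We prove that, for integer matrices of order $n$ written in binary and every fixed $\varepsilon\in(0,1)$, the real rank is NP-hard to approximate within an additive error $n^{1-\varepsilon}$. Deciding whether it is at most $n+k$ is NP-hard already for $k\le n^{\varepsilon}$. For fixed $k$ this takes polynomial time with exponent $O(k+1)$, which has the optimal order under the exponential time hypothesis. Consequences for sinusoidal interpolation and autoregressive estimation are given.

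**Keywords:** *Hankel matrix; Vandermonde decomposition; Waring rank; Prony's method; real-rooted polynomial; NP-hardness.*

**Mathematics Subject Classification (2020):** 15B05, 14N07, 68Q17, 90C60.

## 1 Introduction

A finite data sequence in signal processing or system theory is often modelled as a superposition of a few modes. If its Hankel matrix is positive semidefinite, the modes can be taken real and their number is the rank. Measured data usually give an indefinite matrix. Alshahrani and Al-Homidan [1] therefore compute the nearest positive semidefinite Hankel matrix, by conic optimization and by a projection method. The projection method repeatedly splits a Hankel matrix into its positive and negative spectral parts. This splitting has the least possible total rank, but its parts need not be Hankel. We ask whether a splitting of least total rank can be computed when both parts must keep the structure.

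This is the real version of a problem of Prony and Sylvester. With complex modes it can be solved in a nearly linear number of arithmetic operations [4]. With real modes, Sylvester's criterion requires a polynomial with only real zeros in the kernel of a Hankel matrix [17]. Blekherman [5] showed that, for order $n$, every number of real modes from $n$ to $2n-2$ is the minimum on some open set of data. A procedure based on Bezoutians was given in [2].

The hardness results known to us concern different problems. Waring rank is NP-hard when the number of variables grows [19]. The closest work is on Reed–Solomon decoding and polynomial reconstruction [10, 11], where the field is finite and the nodes belong to a given finite set. In our problem there are two variables, and every real node is allowed.

We show that the real problem is NP-hard, even approximately, and that hardness begins just above $n$ modes, where Prony's method stops. The main step is Theorem 3.1. It shows that the single requirement "all zeros are real" can impose arbitrary lists of admissible values on a rational function at prescribed points.

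Some notation is needed. Put $d=2n-2$. For $h=(h_0,\dots,h_d)$ let $H(h)=(h_{i+j})_{i,j=0}^{n-1}$, and let $\mathcal H_n$ be the space of these matrices. The real polynomials of degree at most $k$ form the space $\mathcal P_k$. A real polynomial is *real-rooted* if it is nonzero and has no nonreal zero. Multiple zeros and nonzero constants are allowed. Rational data are written in binary, and their *length* is the number of bits.

The problem is
$$
\begin{array}{ll}\text{minimize}&\operatorname{rank}X+\operatorname{rank}Y\\ \text{subject to}&X-Y=H(h),\quad X,Y\in\mathcal H_n,\quad X\succeq0,\quad Y\succeq0.\end{array}\tag{1.1}
$$
Let $v(t)=(1,t,\dots,t^{n-1})^T$ and $v(\infty)=(0,\dots,0,1)^T$. The *real Vandermonde rank* $\operatorname{vr}(h)$ is the least $r$ for which
$$
H(h)=\sum_{j=1}^r c_j\,v(t_j)v(t_j)^T,\qquad c_j\in\mathbb R,\quad t_j\in\mathbb R\cup\{\infty\}.\tag{1.2}
$$
A positive semidefinite Hankel matrix of rank $r$ has such a representation with $r$ positive weights [16]. Conversely, the terms of (1.2) can be grouped by sign. Hence the optimal value of (1.1) is $\operatorname{vr}(h)$. By the binomial theorem, $\operatorname{vr}(h)$ is also the real Waring rank of $\sum_l\binom dl h_l\,x^{d-l}y^l$: the least number of $d$th powers of real linear forms whose span contains this form.

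Section 2 describes the classical method and the range in which it is efficient. Section 3 gives two polynomial formulations, and Section 4 connects them with a zero-sum problem. The complexity results are in Section 5 and the conclusions in Section 6.

## 2 The Prony–Sylvester Method

Let $\lambda_h$ be the linear functional on $\mathcal P_d$ with $\lambda_h(x^l)=h_l$. For $0\le r\le d$ put
$$
\mathcal K_r(h)=\{P\in\mathcal P_r:\ \lambda_h(x^iP)=0\ \text{ for }0\le i\le d-r\}.
$$
This is the kernel of a rectangular Hankel matrix, and $\mathcal K_q(h)\subseteq\mathcal K_r(h)$ for $q\le r$.

**Lemma 2.1 (Sylvester)** *Let $1\le r\le d$. Then $\operatorname{vr}(h)\le r$ if and only if $\mathcal K_r(h)$ contains a polynomial of degree $r$ or $r-1$ whose zeros are real and simple. If the degree is $r$, these zeros can serve as the nodes in (1.2).*

**Proof** Equation (1.2) says that $\lambda_h$ is a combination of evaluations at the nodes, where evaluation at $\infty$ means the coefficient of $x^d$. Allowing zero weights, we may assume that there are exactly $r$ distinct nodes. Let $P$ be the product of $x-t_j$ over the finite nodes. The functionals that vanish on $P\cdot\mathcal P_{d-r}$ form a space of dimension $r$. This space contains the $r$ evaluations, which are independent. So $\lambda_h$ lies in their span exactly when $P\in\mathcal K_r(h)$. □

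The next bound combines standard tools. The Bezoutian test also appears in [2].

**Theorem 2.1** *For rational $h$ of length $\ell$ and an integer $k\ge0$, one can decide whether $\operatorname{vr}(h)\le n+k$ in time $\ell^{O(k+1)}$.*

**Proof** Put $r=n+k$. We may assume $h\ne0$ and $r\le d$, since $d+1$ nodes always suffice. By the structure theorem for binary forms [13, Section 1.3], there are integers $d_1\le d_2$ with $d_1+d_2=2n$, and a nonzero $G\in\mathcal P_{d_1}$, such that

- $\mathcal K_q(h)=\{0\}$ for $q<d_1$;
- $\mathcal K_q(h)=G\cdot\mathcal P_{q-d_1}$ for $d_1\le q<d_2$;
- $\dim\mathcal K_q(h)=2(q-n)+2$ for $d_2\le q\le d$.

These objects are found by linear algebra. If $r<d_2$, it suffices to test whether $G$ has degree $d_1$ or $d_1-1$ and only simple real zeros.

Otherwise the general element $P$ of $\mathcal K_r(h)$ has $2k+2$ parameters. By Hermite's theorem [3], a polynomial has only simple real zeros exactly when the Bezoutian of it and its derivative is positive definite. For each of the degrees $r$ and $r-1$, the leading principal minors give $O(n)$ conditions of degree $O(n)$ on the parameters. They can be computed by interpolation in time $\ell^{O(k+1)}$. Feasibility of $s$ polynomial conditions of degree $e$ in $v$ real variables is decidable in time $(se)^{O(v)}$ times a polynomial in the coefficient length [15]. □

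## 3 Polynomial Approach

We use the following convention in Sections 3 and 4. In a construction with size parameter $\ell\ge2$, a number is *moderate* if its modulus is at most $2^{\ell^c}$ for an absolute constant $c$. The symbol $O(\cdot)$ hides only moderate factors. A parameter is *sufficiently small* if it equals $2^{-\ell^C}$ for a sufficiently large absolute integer $C$. The hidden factors never depend on the parameter being chosen. Thus all parameters have polynomial length.

### 3.1 Formulation I (RZ)

Given coprime polynomials $f,g$ with $\deg g<\deg f=n$, consider the problem
$$
(RZ)\qquad\text{find }a,b\in\mathcal P_k\text{ such that }af+bg\text{ is real-rooted.}
$$
Every such pair $f,g$ comes from a Hankel matrix. This is a form of the classical correspondence between Hankel matrices and Bezoutians [12].

**Proposition 3.1** *From coprime $f,g\in\mathbb Q[x]$ with $\deg g<\deg f=n$, one can compute in polynomial time $h\in\mathbb Z^{2n-1}$ such that*
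$$
\mathcal K_{n+k}(h)=\{af+bg:\ a,b\in\mathcal P_k\},\qquad 0\le k\le n-2.
$$
*If $f$ and $g$ are even, then $\lambda_h$ vanishes on even polynomials.*

**Proof** Let $g^{-1}$ be the inverse of $g$ modulo $f$. Let $\lambda(P)$ be the coefficient of $x^{n-1}$ in the remainder of $Pg^{-1}$ modulo $f$. Obtain $h$ by clearing denominators in $(\lambda(x^l))_{l=0}^d$.

Take $P\in\mathcal P_{n+k}$, and let $b$ be the remainder of $Pg^{-1}$. If $\deg b\le k$, then $\lambda(x^iP)=0$ for all $i\le n-2-k$. If $\deg b=e>k$, then $\lambda(x^{n-1-e}P)\ne0$. So $P\in\mathcal K_{n+k}(h)$ exactly when $P\equiv bg\pmod f$ for some $b\in\mathcal P_k$. In that case $a=(P-bg)/f$ lies in $\mathcal P_k$.

If $f$, $g$ and $P$ are even, the remainder is even and $n-1$ is odd, so $\lambda(P)=0$. □

### 3.2 Formulation II (LI)

**Definition 3.1** A *list system* consists of finitely many distinct nonzero rational nodes $x_u$ and sets $Y_u$. Each $Y_u$ is either a union of $N_u\ge1$ disjoint compact intervals of positive length with rational endpoints, or the set $\{0\}$, in which case $N_u=1$. The system is *symmetric* if each $-x_u$ is also a node and carries the same set as $x_u$.

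The corresponding interpolation problem is
$$
(LI)\qquad\text{find }(a,b)\in\mathcal P_k^2\setminus\{(0,0)\}\text{ such that }b(x_u)\in a(x_u)Y_u\text{ for all }u.
$$
A solution is *regular* if it has two further properties:

- $a$ has degree $k$ and $k$ distinct real zeros, none of which is a node;
- $b(x_u)/a(x_u)$ is an interior point of $Y_u$ whenever $Y_u\neq\{0\}$.

**Theorem 3.1** *Let a list system of length at most $\ell$ be given, and put $n=\sum_u(2N_u+1)$. In time polynomial in $\ell$ one can compute coprime $f,g\in\mathbb Q[x]$ with $\deg g<\deg f=n$ such that the following hold for every $k\le\ell$.*

1. *If (RZ) has a solution, then (LI) has a solution.*
2. *If $(a,b)$ is a regular rational solution of (LI) of length at most $\ell$, then $af+bg$ has $n+k$ distinct real zeros. Each lies within distance $1$ of a node or of a zero of $a$.*
3. *If the system is symmetric, then $f$ and $g$ are even.*

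The graph of $g/f$ will be close to a horizontal line together with vertical lines at the nodes, each covered several times. The zeros of $af+bg$ are its intersections with the graph of $-a/b$. Near a node, these are all real only if the vertical line is crossed at an admissible height. Perturbing a reducible curve is an old device of real algebraic geometry. Here the estimates must hold for all pairs $(a,b)$, including those with nearly common zeros.

**Proof** Call a pair $(a,b)\in\mathcal P_k^2$ *normalized* if its largest coefficient has modulus $1$.

*Step 1: approximate solutions of (LI) suffice.* We claim that, for sufficiently small $\theta$, (LI) is solvable whenever a normalized pair satisfies
$$
\operatorname{dist}\big(b(x_u),\,a(x_u)Y_u\big)\le\theta\quad\text{for all }u.\tag{3.1}
$$
For each $u$ choose a component $[y_u^-,y_u^+]$ of $Y_u$ that attains the distance, and a sign $\epsilon_u$ with $\epsilon_ua(x_u)\ge0$. Regard the coefficients of $a,b$ as unknowns in the system
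$$
\epsilon_ua(x_u)\ge0,\qquad y_u^-\epsilon_ua(x_u)\le\epsilon_ub(x_u)\le y_u^+\epsilon_ua(x_u).
$$
Add the equation that fixes a largest coefficient at its value $\pm1$. This gives a linear system $Mz\le e$ of polynomial length. Every solution of it solves (LI), and our pair violates it by at most $\theta$.

If the system were infeasible, Farkas' lemma would give $\mu\ge0$ with $\mu^TM=0$ and $\mu^Te=-1$. A basic such $\mu$ has moderate entries by Cramer's rule [18]. Our pair would then give $0\le-1+\theta\|\mu\|_1$, which is false. This proves the claim.

Fix $\theta$. Next fix a sufficiently small $\rho_0$, so that $\rho_0|a(x_u)|\le\theta/2$ for all normalized pairs. Let $Y_u'=[-\rho_0,\rho_0]$ if $Y_u=\{0\}$, and $Y_u'=Y_u$ otherwise. Then (3.1) follows from
$$
\operatorname{dist}\big(b(x_u),\,a(x_u)Y'_u\big)\le\theta/2\quad\text{for all }u.\tag{3.2}
$$

*Step 2: construction.* To the node $x_u$ attach *cells* $\alpha=(u,\nu)$, where $0\le\nu<N_u$. The cell with $\nu=0$ stands for the convex hull of $Y'_u$. The other cells stand for the gaps between consecutive components. Let $c_\alpha$ be the midpoint and $\rho_\alpha>0$ the half-length of the interval concerned. Put
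$$
(U_\alpha,V_\alpha)=\begin{cases}(s^3-5s,\ s^2+3)&\text{for a hull},\\(s^2+1,\ 2s)&\text{for a gap},\end{cases}
\qquad q_\alpha=U_\alpha-\frac{c_\alpha}{\rho_\alpha}V_\alpha,\quad p_\alpha=\frac{V_\alpha}{\rho_\alpha}.
$$
The polynomial $q_\alpha$ is monic and coprime to $p_\alpha$, and $\deg p_\alpha<\deg q_\alpha$.

Let $\delta$ be sufficiently small and let $\sigma_u$ be the sign of $x_u$. Define
$$
\xi_\alpha=x_u+\sigma_u\nu\delta,\qquad s_\alpha(x)=\sigma_u\frac{x-\xi_\alpha}{\delta^2},
$$
$$
f(x)=\prod_\alpha q_\alpha(s_\alpha(x)),\qquad \frac{g(x)}{f(x)}=\sum_\alpha\frac{p_\alpha(s_\alpha(x))}{q_\alpha(s_\alpha(x))}.\tag{3.3}
$$
Then $\deg g<\deg f=n$, and both polynomials are computable in polynomial time. The centres $\xi_\alpha$ are at least $\delta$ apart, while the poles of the term $\alpha$ lie within $O(\delta^2)$ of $\xi_\alpha$. Different terms therefore have different poles, so $f$ and $g$ are coprime. In a symmetric system the substitution $x\mapsto-x$ permutes the factors and the terms of (3.3). This proves part 3.

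*Step 3: local form.* Let $a,b\in\mathcal P_k$ have moderate coefficients, and put $P=af+bg$. For a cell $\alpha$ at $x_u$ set
$$
A=a(x_u),\qquad B=\frac{b(x_u)-c_\alpha a(x_u)}{\rho_\alpha},\qquad W_\alpha=AU_\alpha+BV_\alpha=a(x_u)q_\alpha+b(x_u)p_\alpha .
$$
Fix a moderate $\Gamma\ge4$, to be specified in Step 5 independently of $\delta$. Let $x=\xi_\alpha+\sigma_u\delta^2s$, where $s$ is complex and $|s|\le\Gamma$.

For $\beta\ne\alpha$ we have $|s_\beta(x)|\ge1/(2\delta)$, so the other terms of the sum in (3.3) are $O(\delta)$. The zeros of $F_\alpha(x)=\prod_{\beta\ne\alpha}q_\beta(s_\beta(x))$ are at distance at least $\delta/2$ from $\xi_\alpha$, so $F_\alpha(x)/F_\alpha(\xi_\alpha)=1+O(\delta)$. Also $a(x)=a(x_u)+O(\delta)$ and $b(x)=b(x_u)+O(\delta)$. Therefore
$$
\frac{P(\xi_\alpha+\sigma_u\delta^2s)}{F_\alpha(\xi_\alpha)}=W_\alpha(s)+O(\delta),\qquad|s|\le\Gamma.\tag{3.4}
$$
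By Cauchy's estimates, the first two derivatives of the error are also $O(\delta)$ on $[-1,1]$.

*Step 4: proof of part 1.* Let $P$ be real-rooted, and normalize $(a,b)$. A real-rooted polynomial $R$ with zeros $r_i$ satisfies Laguerre's inequality
$$
R'(s)^2-R(s)R''(s)=\sum_i\Big(\frac{R(s)}{s-r_i}\Big)^2\ge0,\qquad s\in\mathbb R.
$$
Applying it to the left side of (3.4) gives
$$
W_\alpha'(s)^2-W_\alpha(s)W_\alpha''(s)\ge-O(\delta),\qquad -1\le s\le1.\tag{3.5}
$$

Suppose that $\alpha$ is a hull and $|B|>|A|$. Choose $s=\pm1$ with $sAB\ge0$. The left side of (3.5) is then
$$
-4(|B|-|A|)(|B|+7|A|)\le-4(|B|-|A|)^2 .
$$
Suppose that $\alpha$ is a gap and $|A|>|B|$. At $s=-B/A$ the left side is
$$
2(B^2-A^2)\le-2(|A|-|B|)^2.
$$
Consequently, in all cases,
$$
\begin{aligned}|b(x_u)-c_\alpha a(x_u)|&\le\rho_\alpha|a(x_u)|+O(\sqrt\delta)&&\text{for the hull},\\ |b(x_u)-c_\alpha a(x_u)|&\ge\rho_\alpha|a(x_u)|-O(\sqrt\delta)&&\text{for each gap}.\end{aligned}
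$$
If $b(x_u)\notin a(x_u)Y'_u$, then $b(x_u)$ lies outside the scaled hull or inside a scaled gap. In either case it is within $O(\sqrt\delta)$ of an endpoint, and that endpoint belongs to $a(x_u)Y'_u$. So (3.2) holds, and Step 1 gives a solution of (LI).

*Step 5: proof of part 2.* For a regular solution, $A\ne0$ in every cell. In a hull, $|B|<|A|$. The values of $W_\alpha$ at $-3,-1,1,3$ are
$$
12(B-A),\qquad4(B+A),\qquad4(B-A),\qquad12(B+A),
$$
and they alternate in sign. In a gap, $|B|>|A|$, so $W_\alpha$ has positive discriminant. Thus every $W_\alpha$ has $\deg q_\alpha$ distinct real zeros.

The polynomials $W_\alpha$ and $a(x)\prod_u(x-x_u)$ are squarefree, have polynomial length, and do not involve $\delta$. The bounds of Cauchy and Mahler [3] give $\Gamma$ and $\omega\in(0,1)$, depending only on $\ell$, with the following properties:

- $\Gamma$ and $1/\omega$ are moderate;
- the zeros of each of these polynomials have modulus at most $\Gamma-1$ and are at least $4\omega$ apart.

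At the two points at distance $\omega$ from a zero of $W_\alpha$, its values have opposite signs and moderate reciprocals. The same holds for $a$.

By (3.4), $P$ has $\deg q_\alpha$ distinct real zeros within $\Gamma\delta^2$ of each $\xi_\alpha$. This gives $n$ distinct zeros, all within $O(\delta)$ of the nodes. Within distance $\omega$ of a zero of $a$, all $|s_\alpha(x)|$ exceed $1/\delta$. There $f\ne0$ and $P/f=a+O(\delta)$, so $P$ changes sign. This gives $k$ further zeros. Since $\deg P\le n+k$, there are no others. □

## 4 Combinatorial Approach

### 4.1 Formulation III (ZS)

Given nonempty finite sets $S_1,\dots,S_m\subset\mathbb Z$ with $m\ge3$, consider the problem
$$
(ZS)\qquad\text{find }v_j\in S_j\text{ such that }v_1+\dots+v_m=0.
$$
For sets of the form $\{-u_j,u_j\}$ this is the NP-complete problem Partition [9].

Put $N=\sum_j|S_j|$. Let $D\ge2$ be an even integer, and put $K=D(m-2)$. The size parameter in this section is $D$ plus the length of the instance.

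A linear equation on the values of a polynomial can be expressed by lowering its degree. This idea underlies the reduction from subset sum in [10]. We use $D$ narrow copies of the interpolation problem, so that an instance without a solution costs $D$ extra degrees, even when denominators are allowed.

Let $w_j=\prod_{i\ne j}(j-i)$, with $i,j\in\{1,\dots,m\}$. The polynomial in $\mathcal P_{m-1}$ that takes the value $y_j$ at $j$ has coefficient $\sum_jy_j/w_j$ in degree $m-1$. Also
$$
\sum_j\frac1{|w_j|}=\frac{2^{m-1}}{(m-1)!}\le2.\tag{4.1}
$$
Define
$$
E(y)=\Big(1+\max_{j,\ v\in S_j}|w_jv|\Big)\prod_{i=1}^{m-2}(2y-2i-1),\qquad y_j(v)=E(j)+w_jv\quad(v\in S_j).
$$
Each $y_j(v)$ is a nonzero integer with the sign of $E(j)$. These signs alternate for $j=1,\dots,m-1$. Since $\deg E=m-2$,
$$
\sum_j\frac{y_j(v_j)}{w_j}=\sum_jv_j.\tag{4.2}
$$

Let $\mathcal T=\{\pm1,\dots,\pm D/2\}$, let $\eta$ be sufficiently small, and put
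$$
T(x)=\prod_{t\in\mathcal T}(x-t),\qquad Z(x)=\prod_{i=1}^{K/2}\big(x^2-(D+i)^2\big),\qquad x_{t,j}=t+\frac{\eta j}{T'(t)} .
$$
Our list system has two kinds of nodes. The $K$ zeros of $Z$ carry the set $\{0\}$. The node $x_{t,j}$, for $t\in\mathcal T$ and $1\le j\le m$, carries
$$
Y_{t,j}=\Big\{\frac{Z(x_{t,j})}{y}:\ |y-y_j(v)|\le\frac14\ \text{ for some }v\in S_j\Big\},
$$
which is a union of $|S_j|$ disjoint compact intervals. The system has polynomial length. It is symmetric because $T$ and $Z$ are even.

**Proposition 4.1**

1. *If (ZS) has a solution, then (LI) with $k=K$ has a regular rational solution $(a,b)$ of polynomial length. Both polynomials are even, and the zeros of $a$ lie in $[-D,D]$.*
2. *If (LI) with $k=K+D-1$ has a solution, then (ZS) has a solution.*

**Proof** For part 1, let $\sum_j v_j=0$. By (4.2) there is $a_0\in\mathcal P_{m-2}$ with $a_0(j)=y_j(v_j)$ for all $j$. Take
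$$
a(x)=a_0(T(x)/\eta),\qquad b=Z.
$$
These are even polynomials in $\mathcal P_K$, and their length has a polynomial bound that does not depend on the choice of the $v_j$. Since $T(x_{t,j})/\eta=j+O(\eta)$, we have $a(x_{t,j})=y_j(v_j)+O(\eta)$. Hence $b/a$ takes an interior value of $Y_{t,j}$ at $x_{t,j}$.

For each $t$, the polynomial $a$ changes sign $m-2$ times along $x_{t,1},\dots,x_{t,m-1}$. This accounts for $K$ distinct real zeros, none of which is a node. So the solution is regular.

For part 2, let $(a,b)$ be a solution. The nodes of the first kind give $b=\beta Z$ with $\beta\in\mathcal P_{D-1}$. The other nodes give
$$
a(x_{t,j})=y_{t,j}\,\beta(x_{t,j}),\qquad|y_{t,j}-y_j(v_{t,j})|\le\tfrac14\quad\text{for some }v_{t,j}\in S_j.\tag{4.3}
$$
If $\beta=0$, then $a$ has $Dm>K+D-1$ zeros, so $a=0$, which is excluded. Thus $\beta\ne0$, and $\beta$ cannot vanish on all of $\mathcal T$.

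Choose $\tau\in\mathcal T$ that maximizes $|\beta(\tau)|$, and scale so that $\beta(\tau)=1$. By interpolation on $\mathcal T$, the coefficients of $\beta$ are moderate. So (4.3) shows that all $a(x_{t,j})$ are moderate and that $a(x_{\tau,j})=y_{\tau,j}+O(\eta)$.

Put $\pi(x)=T(x)/(x-\tau)$ and $\Omega(x)=\prod_{t,j}(x-x_{t,j})$. We have $\deg\Omega=Dm$ and $\deg(a\pi)\le K+2D-2=Dm-2$. Lagrange interpolation therefore gives
$$
\sum_{t,j}\frac{a(x_{t,j})\,\pi(x_{t,j})}{\Omega'(x_{t,j})}=0.\tag{4.4}
$$
Separating the factors that belong to $t$ from the others, we find
$$
\Omega'(x_{t,j})=\Big(\frac{\eta}{T'(t)}\Big)^{m-1}w_j\cdot T'(t)^m\,(1+O(\eta))=\eta^{m-1}T'(t)\,w_j\,(1+O(\eta)).
$$
Moreover $\pi(x_{\tau,j})=T'(\tau)+O(\eta)$, and $\pi(x_{t,j})=O(\eta)$ for $t\ne\tau$. Multiplying (4.4) by $\eta^{m-1}$ yields $\sum_jy_{\tau,j}/w_j=O(\eta)$. By (4.1)–(4.3),
$$
\Big|\sum_jv_{\tau,j}\Big|\le\frac12+O(\eta)<1.
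$$
The sum is an integer, so it is zero. □

Table 4.1 lists the dimensions of the resulting problems.

| Problem | Dimensions |
|---|---|
| (ZS) | $m$ sets, $N$ integers |
| (LI) | $Dm+K$ nodes, $\sum_uN_u=DN+K$ |
| (RZ) | $\deg f=n=D(2N+4m-6)$ |
| (1.1) | Hankel matrix of order $n$ |

Table 4.1: Problem dimensions, with $K=D(m-2)$.

## 5 Complexity Results

We first combine the three formulations.

**Theorem 5.1** *Given an instance of (ZS) and an even $D\ge2$, put $n=D(2N+4m-6)$ and $r=n+D(m-2)$. In time polynomial in $D$ and the length of the instance, one can compute $h\in\mathbb Z^{2n-1}$ such that $\lambda_h$ vanishes on even polynomials and the following hold.*

1. *If (ZS) is solvable, then (1.2) holds with $r$ distinct nodes in $(-n,n)$, placed symmetrically about $0$. In particular $\operatorname{vr}(h)\le r$.*
2. *If (ZS) is not solvable, then $\mathcal K_{r+D-1}(h)$ contains no real-rooted polynomial. In particular $\operatorname{vr}(h)\ge r+D$.*

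**Proof** Build the list system of Section 4. Choose a polynomially bounded $\ell$ that exceeds its length, the number $K+D$, and the length bound of Proposition 4.1(1). Apply Theorem 3.1 and then Proposition 3.1, noting that $K+D-1\le n-2$. The polynomials $f,g$ are even, so $\lambda_h$ vanishes on even polynomials.

If (ZS) is solvable, Proposition 4.1(1) and Theorem 3.1(2) give an even polynomial $af+bg\in\mathcal K_r(h)$ with $r$ distinct real zeros. Their moduli are at most $D+K/2+1<n$. Lemma 2.1 gives part 1.

A real-rooted element of $\mathcal K_{r+D-1}(h)$ solves (RZ) with $k=K+D-1$. By Theorem 3.1(1) and Proposition 4.1(2), (ZS) is then solvable. Together with Lemma 2.1 this gives part 2. □

The main result follows. It applies equally to problem (1.1) and to the real Waring rank of binary forms of degree $2n-2$.

**Theorem 5.2** *Let $\varepsilon\in(0,1)$ be fixed, and let the input $h\in\mathbb Z^{2n-1}$ be written in binary.*

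1. *Given $h$ and an integer $0\le k\le n^\varepsilon$, it is NP-hard to decide whether $\operatorname{vr}(h)\le n+k$.*
2. *It is NP-hard to approximate $\operatorname{vr}(h)$ within an additive error $n^{1-\varepsilon}$.*
3. *Assume the exponential time hypothesis. There is $\gamma>0$ such that, for every sufficiently large even $k$, no algorithm decides whether $\operatorname{vr}(h)\le n+k$ in time $O(\ell^{\gamma k})$, where $\ell$ is the length of $h$.*

**Proof** For part 1, start from a Partition instance $S_j=\{-u_j,u_j\}$ and take $D=2$. Add to $S_1$ the first $(2m)^{\lceil1/\varepsilon\rceil}$ integers above $\sum_j|u_j|$. They cannot occur in a zero sum. Now $k=2(m-2)\le n^\varepsilon$, and Theorem 5.1 applies.

For part 2, put $n_0=2N+4m-6$ and $D=(4n_0)^{\lceil1/\varepsilon\rceil}$. Then $n=Dn_0$ and $n^\varepsilon\ge4n_0$, so $n^{1-\varepsilon}\le D/4$. An estimate with this error separates the two cases of Theorem 5.1.

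For part 3, we use the sparsification lemma [14] and the standard reduction from 3-SAT to subset sum. Under the hypothesis, they give $\gamma_0>0$ such that subset sum with $M$ integers of $O(M)$ bits cannot be solved in time $O(2^{\gamma_0M})$.

Put $m=k/2+2$. Divide the integers into $m$ nearly equal groups, let $S_j$ be the set of subset sums of group $j$, and subtract the target from $S_1$. With $D=2$, Theorem 5.1 produces an instance with $r=n+k$ in time $O((M2^{M/m})^c)$, where $c$ is an absolute constant. An algorithm as in part 3 would solve subset sum in time
$$
O\big((M2^{M/m})^{c\max(1,\gamma k)}\big).
$$
For $\gamma=\gamma_0/(4c)$ and $m>2c/\gamma_0$, this is $O(2^{\gamma_0M})$, a contradiction. □

Part 3 shows that the exponent in Theorem 2.1 has the right order. There is also a consequence for approximation in the Frobenius norm.

**Corollary 5.1** *Given $h\in\mathbb Z^{2n-1}$ and $r$, it is NP-hard to decide whether*
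$$
\inf\{\|H(h)-X+Y\|_F:\ X,Y\in\mathcal H_n,\ X,Y\succeq0,\ \operatorname{rank}X+\operatorname{rank}Y\le r\}
$$
*is zero. Hence it is NP-hard to approximate this value within any factor.*

**Proof** In case 1 of Theorem 5.1 the value is zero. Conversely, if it is zero, then $h$ is a limit of vectors $h^{(i)}$ with $\operatorname{vr}(h^{(i)})\le r$. Choose real-rooted polynomials of unit norm in $\mathcal K_r(h^{(i)})$. A limit point lies in $\mathcal K_r(h)$ and is real-rooted by Hurwitz's theorem. This excludes case 2. □

We next consider data sequences. The second quantity below is the sparsity measure whose convex relaxation is the atomic norm [20].

**Corollary 5.2** *For $y\in\mathbb Q^{2n-1}$, consider the least $r$ such that $y_l=\sum_{j=1}^rc_jz_j^{\,l}$ for $0\le l\le 2n-2$, under either of these restrictions:*

1. *$c_j\in\mathbb R$ and $0<z_j<1$ (decaying exponentials);*
2. *$c_j\in\mathbb C$ and $|z_j|=1$ (undamped sinusoids).*

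*Parts 1 and 2 of Theorem 5.2 hold for each of these quantities in place of $\operatorname{vr}$.*

**Proof** It suffices to transfer the two cases of Theorem 5.1. For the first quantity take $y_l=\lambda_h\big(((x+n)/(2n))^l\big)$. This affine substitution preserves $\operatorname{vr}$ and maps $(-n,n)$ onto $(0,1)$.

For the second, extend $\lambda_h$ to complex polynomials and take
$$
y_l=-\mathrm i\,\lambda_h\big((1+\mathrm ix)^l(1-\mathrm ix)^{d-l}\big).\tag{5.1}
$$
The real part of the polynomial in (5.1) is even, so $y$ is a real integer vector. In case 1, $y$ has a representation with the $r$ distinct nodes $z_j=(1+\mathrm it_j)/(1-\mathrm it_j)$. They lie on the unit circle and are closed under conjugation.

Say that $Q(z)=\sum_{j=0}^qQ_jz^j$, of degree $q$, *annihilates* $y$ if $\sum_jQ_jy_{l+j}=0$ for $0\le l\le d-q$. We claim that in case 2:

(∗) no nonzero $Q$ of degree $q\le r+D-1$ with all zeros on the unit circle annihilates $y$.

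Indeed, for such a $Q$ put $P(x)=\sum_jQ_j(1+\mathrm ix)^j(1-\mathrm ix)^{q-j}$. Up to a nonzero constant, $P$ is a product of factors $(1-z)+\mathrm ix(1+z)$ with $|z|=1$. Each factor has a real zero or is a nonzero constant. So $P$ is a complex multiple of a real-rooted polynomial.

The polynomials $(1+\mathrm ix)^l(1-\mathrm ix)^{d-q-l}$ span all polynomials of degree at most $d-q$. If $Q$ annihilated $y$, this real-rooted polynomial would therefore lie in $\mathcal K_q(h)\subseteq\mathcal K_{r+D-1}(h)$, which is impossible. This proves (∗). Applying it to $Q=\prod_j(z-z_j)$ shows that at least $r+D$ terms are needed. □

Finally we turn to structured covariance estimation [6], one of the applications named in [1]. It is known that a maximum likelihood estimate can fail to exist when the data are spanned by few sinusoids [7, 8]. We show that this failure is hard to recognize from a single time series.

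**Corollary 5.3** *Given one record $y\in\mathbb Z^{2n-1}$ and an order $p<2n-1$, consider the exact likelihood of the real, zero-mean, stationary Gaussian autoregressive model of order $p$. It is NP-hard to distinguish the case in which this likelihood is unbounded from the case in which it attains its maximum.*

**Proof** Take $y$ from (5.1) and $p=r$. In this proof the instance is fixed, and constants may depend on it.

A model is given by a variance $\sigma^2>0$ and a monic real polynomial $C$ of degree $p$ with all zeros in the open unit disc. The record has covariance $\sigma^2\Sigma_C$, where
$$
\Sigma_C=\frac1{2\pi}\int_0^{2\pi}\frac{e(\phi)e(\phi)^*}{|C(e^{\mathrm i\phi})|^2}\,d\phi\ \succeq\ 4^{-p}I,\qquad e(\phi)=(e^{\mathrm il\phi})_{l=0}^d .
$$
Since $h\neq0$, we have $y\ne0$. After optimizing $\sigma^2$, the problem is to minimize
$$
\Phi(C)=(d+1)\log\big(y^T\Sigma_C^{-1}y\big)+\log\det\Sigma_C .
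$$

In case 1 of Theorem 5.1, write $z_j=e^{\mathrm i\phi_j}$ and $Q=\prod_j(z-z_j)$. Take $C=\prod_j(z-(1-\zeta)z_j)$ with $\zeta\downarrow0$. The $z_j$ are distinct, so $\|\Sigma_C\|=O(1/\zeta)$. On the circle $|Q/C|\le2^p$. Hence the form $\Sigma_C$ stays bounded on the coefficient vectors of multiples of $Q$, which form a subspace of codimension $p$. It follows that $\det\Sigma_C=O(\zeta^{-p})$.

Let $\tilde e_j$ be the average of $e(\phi)$ over $|\phi-\phi_j|\le\zeta$. On this arc $|C|=O(\zeta)$, so Jensen's inequality gives $\Sigma_C\succeq c\,\zeta^{-1}\tilde e_j\tilde e_j^*$ for some $c>0$. Thus $\tilde e_j^*\Sigma_C^{-1}\tilde e_j=O(\zeta)$. Since $y=\sum_jc_j\tilde e_j+O(\zeta)$, we obtain $y^T\Sigma_C^{-1}y=O(\zeta)$. Therefore
$$
\Phi(C)\le(d+1-p)\log\zeta+O(1)\to-\infty .
$$

In case 2, we show that $\Phi\to+\infty$ at the boundary of its domain. The domain is bounded and open, so the minimum is then attained.

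Let $C_\nu$ converge to a polynomial with a zero on the circle. By Fatou's lemma the trace of $\Sigma_{C_\nu}$ tends to infinity. Because $\Sigma_{C_\nu}\succeq4^{-p}I$, so does the determinant. Factor $C_\nu=Q_\nu R_\nu$ into real monic polynomials, where $Q_\nu\to Q$ and $R_\nu\to R$, the zeros of $Q$ lie on the circle, and those of $R$ lie inside it.

By (∗) there is an $l$ such that the coefficient vector $w\in\mathbb R^{d+1}$ of $z^lQ(z)$ satisfies $w^Ty\ne0$. Let $w_\nu$ be the coefficient vector of $z^lQ_\nu(z)$. Then $w_\nu^T\Sigma_{C_\nu}w_\nu$ is the mean of $|R_\nu|^{-2}$ on the circle, which stays bounded. The inequality
$$
(w_\nu^Ty)^2\le\big(w_\nu^T\Sigma_{C_\nu}w_\nu\big)\big(y^T\Sigma_{C_\nu}^{-1}y\big)
$$
shows that $y^T\Sigma_{C_\nu}^{-1}y$ stays away from zero. Hence $\Phi(C_\nu)\to+\infty$. □

## 6 Conclusions

The least number of modes of a Hankel matrix is easy to compute if the matrix is positive semidefinite or if complex modes are allowed. For real modes with weights of both signs, it is NP-hard to compute, even within $n^{1-\varepsilon}$. The difficulty is governed by the excess $k$ over the order $n$. Time $\ell^{O(k+1)}$ suffices, and under the exponential time hypothesis the exponent cannot be $o(k)$.

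Our instances have entries with polynomially many bits. We have not proved strong NP-hardness, and the results do not address fitting at a fixed noise level. We also do not know whether the decision problem belongs to NP, or whether the real rank can be approximated in polynomial time within a factor $1+\varepsilon$.
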